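\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\GA}{(GAVD$_{\gamma,\varepsilon}$)}

\begin{document}
\title[Exact selection conditions]{Exact selection conditions for a damped second order evolution equation, with and without strong convexity of the regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ and $U$ be smooth convex functions on a real Hilbert space. We determine when the system
\[
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\eps(t)\nabla U(x(t))=0
\]
selects a minimizer of $U$ over $\operatorname{argmin}\Phi$. The factor $\eps$ decreases to $0$ in an arbitrary way. The admissible dampings include $\alpha/t^\theta$ for $0\le\theta<1$, and $\alpha/t$ for $\alpha>3$. We give necessary and sufficient conditions on $(\gamma,\eps)$ for three classes of problems: those where $\Phi$ and $U$ have a common minimizer, those where $U$ is strongly convex, and those where $U$ is only convex and coercive. The condition $\int\eps/\gamma=+\infty$ is exact for the first class. For the second it does not even ensure bounded trajectories, whenever $\gamma\to0$. The third class requires more again: for $\gamma=\alpha/t^\theta$ and $\eps=c/t^{1+\theta}$, every strongly convex $U$ gives strong convergence, while some strictly convex coercive $U$ gives a trajectory with no weak limit.
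\end{abstract}
\maketitle

\section{Introduction and statement of the main results}

Let $\cH$ be a real Hilbert space and let $t_0>0$. This paper is about the behavior, as $t\to+\infty$, of the solutions of
\begin{equation}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\eps(t)\nabla U(x(t))=0,\qquad t\ge t_0,
\tag{GAVD$_{\gamma,\varepsilon}$}
\end{equation}
a system studied by Elloumi, May and Mnasri \cite{EMM}. The last term is meant to steer $x(t)$ toward those minimizers of $\Phi$ at which $U$ is smallest. Our standing hypotheses are the following.
\begin{description}
\item[H$_1$] $\Phi,U:\cH\to\R$ are convex and differentiable, their gradients are Lipschitz on bounded sets, and $U$ is bounded below.
\item[H$_2$] The sets $S_\Phi=\operatorname{argmin}\Phi$ and $Z=\operatorname{argmin}_{S_\Phi}U$ are nonempty. We write $\Phi^*=\min\Phi$ and $U_Z=\min_{S_\Phi}U$.
\item[H$_3$] $\gamma$ is positive and locally Lipschitz, and $-\beta\gamma^2\le\gamma'\le0$ a.e.\ for some $\beta<1/3$.
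\item[H$_4$] $\eps$ is positive, absolutely continuous and nonincreasing, and tends to $0$.
\end{description}
The Cauchy--Lipschitz theorem and the decay of the energy give a unique global $C^2$ solution for all initial data. After increasing $t_0$ if necessary, H$_3$ covers
\begin{equation}\label{power}
\gamma(t)=\alpha/t^\theta,\qquad\text{with }0\le\theta<1,\ \alpha>0,\quad\text{or}\quad\theta=1,\ \alpha>3.
\end{equation}

Much of the earlier work concerns $U=\frac12\|\cdot\|^2$, for which $Z=\{p^*\}$ is the minimizer of least norm. For constant damping, Attouch and Czarnecki \cite{AC} obtained strong convergence to $p^*$ when $\int\eps=+\infty$. For $\gamma=\alpha/t$, Attouch, Chbani and Riahi \cite{ACR} obtained $\liminf\|x(t)-p^*\|=0$ under slow decay conditions such as $\int\eps(t)\,dt/t=+\infty$. For a general $U$, the following is stated in \cite[Theorems 1.3 and 1.4]{EMM}.

\begin{theorem}[Elloumi, May and Mnasri]\label{old}
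Let $\gamma$ be given by \eqref{power} and let $\int^{+\infty}t^\theta\eps(t)\,dt=+\infty$.
\begin{description}
\item[A] If $U$ is strongly convex and its global minimizer lies in $S_\Phi$, all trajectories converge strongly to that point, and their energy is $o(t^{-1-\theta})$.
\item[B] If $U$ is strongly convex, each trajectory satisfying $x'(t)=o(t^{-\theta})$ and $\int^{+\infty}t^\theta\|x'\|^2<+\infty$ converges strongly to the point of $Z$.
\item[C] If $\Phi$ and $U$ have a common minimizer and $\liminf t^{1+\theta}\eps(t)>0$, each trajectory converges weakly to a common minimizer.
\end{description}
\end{theorem}

Since then, for $U=\frac12\|\cdot\|^2$, strong convergence has been proved by Attouch, Balhag, Chbani and Riahi \cite{ABCR} with $\gamma$ proportional to $\sqrt\eps$, and by L\'aszl\'o \cite{La} for $0<\theta<1$ and $\eps=c/t^r$, $r<1+\theta$. Li, He and Xiao \cite{LHX} recently reached the whole range $0<r\le1+\theta$ for all the dampings \eqref{power}. Shehu \cite{Sh} treats a discrete version of the case $\theta=1$, $r=2$. When $U$ is merely convex, the convergence results we know of use finite dimension or a condition linking $\eps$ to the geometry of $\Phi$; see Cabot \cite{Ca} and Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH}.

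We shall describe all the pairs $(\gamma,\eps)$ that guarantee selection, whether or not $U$ is strongly convex. Put
\[
\Gamma(t,s)=\int_s^t\gamma,\qquad\omega=\eps+\gamma^2,
\]
and consider three conditions.
\begin{description}
\item[C$_1$] $\int_{t_0}^{+\infty}\eps/\gamma=+\infty$.
\item[C$_2$] There are $\kappa<2/3$ and $C>0$ such that $\omega(s)\le Ce^{\kappa\Gamma(t,s)}\omega(t)$ for all $s\le t$.
\item[C$_3$] For every $M>0$ there is $C_M$ such that $\eps(s)\le C_M\,\eps(t)$ whenever $s\le t$ and $\eps(t)\int_s^t1/\gamma\le M$.
\end{description}
Taking $s=t_0$ in C$_3$ shows that $\eps(t)\int_{t_0}^t1/\gamma\to+\infty$, so C$_3$ implies C$_1$.

We call $(\Phi,U)$ \emph{well posed} if $Z=\{p^*\}$ and every sequence with $\Phi(x_n)\to\Phi^*$ and $\limsup U(x_n)\le U_Z$ converges strongly to $p^*$. This holds when $U$ is strongly convex. Indeed, such a sequence is then bounded, it converges weakly to $p^*$ by lower semicontinuity, and the strong convexity inequality at $p^*$ makes the convergence strong. We call $U$ \emph{coercive} if its sublevel sets are bounded.

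Our first result assumes nothing about the trajectory.

\begin{theorem}[Convergence properties of \GA]\label{conv}
Let $x(.)$ be any solution of \GA.
\begin{description}
\item[P$_1$] Assume C$_1$, and that $\Phi$ and $U$ have a common minimizer. Then $x(t)$ converges weakly to a common minimizer, and strongly if $(\Phi,U)$ is well posed. The energy $W=\frac12\|x'\|^2+\Phi(x)-\Phi^*+\eps(U(x)-U_Z)$ satisfies $\int^{+\infty}W/\gamma<+\infty$ and $W(t)\int_{t_0}^t1/\gamma\to0$.
\item[P$_2$] Assume C$_1$ and C$_2$, and that $(\Phi,U)$ is well posed. Then $x(t)\to p^*$ strongly, and $\|x'\|^2+\Phi(x)-\Phi^*=o(\eps+\gamma^2)$.
\item[P$_3$] Assume C$_2$ and C$_3$, and that $U$ is coercive. Then $x(.)$ is bounded,
\[
U(x(t))\to U_Z\qquad\text{and}\qquad\|x'\|^2+\Phi(x)-\Phi^*=o(\eps).
\]
All weak cluster points lie in $Z$. In particular, $x(t)$ converges weakly if $U$ is strictly convex.
\end{description}
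\end{theorem}

Our second result shows that in each assertion the conditions on $(\gamma,\eps)$ are also necessary for the conclusion to hold throughout the corresponding class of problems.

\begin{theorem}[Necessity of the three conditions]\label{nec}
In the examples below, H$_1$ and H$_2$ hold and both gradients are globally Lipschitz.
\begin{description}
\item[Q$_1$] If C$_1$ fails, then for $\cH=\R$, $\Phi=0$ and $U(x)=x^2/2$, some trajectory stays away from $Z=\{0\}$ for large $t$.
\item[Q$_2$] If C$_2$ fails, then for $\cH=\ell^2$ and $U=\frac12\|\cdot\|^2$, there is a $\Phi$ with an unbounded trajectory.
\item[Q$_3$] If C$_1$ and C$_2$ hold and C$_3$ fails, there are a $\Phi$ and a strictly convex coercive $U$ on $\ell^2$ with a trajectory that has no weak limit.
\end{description}
\end{theorem}

\begin{remark}
Assertion P$_1$ contains parts A and C of Theorem \ref{old}, and P$_2$ replaces the assumptions on the trajectory in part B by the exact condition on the coefficients. For the dampings \eqref{power} and $\eps=c/t^r$, C$_2$ always holds, C$_1$ means $r\le1+\theta$, and C$_3$ means $r<1+\theta$. Thus the endpoint theorem of \cite{LHX} does not extend to strictly convex coercive regularizers, even in the weak topology. On a finer scale, P$_2$ applies to $\eps=1/(t^{1+\theta}\log t)$ and P$_3$ to $\eps=(\log t)/t^{1+\theta}$. For constant damping C$_2$ is automatic.
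\end{remark}

\begin{remark}
If $\gamma\to0$, no lower bound on $\eps$ by a function tending to $0$ can replace C$_2$. Let $\eps=1/n!$ on an interval as long as we please, and let it fall to $1/(n+1)!$ in unit time, at a moment when $\gamma^2\le1/(n+1)!$. Then C$_2$ fails. In particular the lower limit in \cite{ACR} cannot be replaced by a limit.
\end{remark}

We do not treat $\gamma=\alpha/t$ with $\alpha\le3$, and we do not claim that C$_2$ or C$_3$ is necessary in finite dimension.

\section{Convergence properties of \GA}

This section proves Theorem \ref{conv}. Fix $p^*\in Z$ and normalize $\Phi^*=U_Z=0$. By H$_3$, $\Gamma(t,t_0)\to+\infty$ and
\begin{equation}\label{gam}
\gamma(s)e^{-\beta\Gamma(t,s)}\le\gamma(t)\le\gamma(s)\qquad(s\le t).
\end{equation}
Following Attouch and Cabot \cite{ACa}, we use the weight $\tau(t)=\int_t^{+\infty}e^{-\Gamma(\xi,t)}d\xi$. From \eqref{gam},
\begin{equation}\label{tau}
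1\le\gamma\tau\le\frac1{1-\beta},\qquad0\le\tau'=\gamma\tau-1<\frac12,\qquad\tau(t)^2\le\tau(s)^2+\int_s^t\tau .
\end{equation}
Fix $b$ with $2\beta/(1-\beta)<b<1$. For $\delta\ge0$ and $v\in S_\Phi$, set $h_v=\frac12\|x-v\|^2$ and
\[
W_\delta=\tfrac12\|x'\|^2+\Phi(x)+\eps(U(x)+\delta),\qquad
\cE_{v,\delta}=\tau^2W_\delta+b(\tau h_v'+h_v).
\]
On any interval where $U(x)\ge-\delta$, the equation and convexity give
\begin{equation}\label{basic}
W_\delta'\le-\gamma\|x'\|^2,\qquad
h_v''+\gamma h_v'\le\tfrac32\|x'\|^2-W_\delta+\eps(U(v)+\delta).
\end{equation}
Since $(\tau h_v'+h_v)'=\tau(h_v''+\gamma h_v')$, it follows that
\[
\cE_{v,\delta}'\le-\tau\Big[(b-2\tau')\big(W_\delta-\tfrac12\|x'\|^2\big)+(1-b)\|x'\|^2\Big]+b\tau\eps(U(v)+\delta).
\]
Also $b\tau|h_v'|\le\sqrt b\,(\tau^2W_\delta+bh_v)$. Hence, with constants depending only on $\beta$ and $b$,
\begin{equation}\label{E}
\cE_{v,\delta}\asymp\gamma^{-2}W_\delta+h_v,\qquad
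\cE_{v,\delta}'\le\tau\big(\eps(U(v)+\delta)-c_0W_\delta\big).
\end{equation}
Take $\delta=-\inf U$. If the nonincreasing function $W_\delta$ had a positive limit, \eqref{E} would make $\cE_{p^*,\delta}$ negative. So $\Phi(x(t))\to0$ in all cases, as in \cite[Theorem 1.2]{EMM}.

\begin{proof}[Proof of P$_1$]
Here $U\ge0$, and we take $\delta=0$. For $z\in Z$, \eqref{E} shows that $\cE_{z,0}$ is nonincreasing, that $x$ is bounded, and that $\int\tau W_0<+\infty$. As $W_0$ is nonincreasing, $W_0(t)\int_{t_0}^t\tau\to0$. Then $\tau^2W_0\to0$ by \eqref{tau}, so $\cE_{v,0}-bh_v\to0$ for every $v\in S_\Phi$. In particular $h_z$ converges for each $z\in Z$.

Let $x(t_n)\rightharpoonup v$ with $t_n\to+\infty$; then $v\in S_\Phi$. Since $\int\tau\eps U(x)<+\infty=\int\tau\eps$, there are $s_n\ge t_n$ with $\int_{t_n}^{s_n}\tau\eps\to0$ and $U(x(s_n))\to0$. Along a subsequence, $x(s_n)\rightharpoonup z\in Z$. If $l=\lim h_z$, then
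\[
h_v(t_n)\to l-\tfrac12\|v-z\|^2,\qquad h_v(s_n)\to l+\tfrac12\|v-z\|^2 .
\]
But \eqref{E} gives $h_v(s_n)\le h_v(t_n)+o(1)$. Thus $v=z\in Z$. All weak cluster points lie in $Z$ and the distance to each point of $Z$ converges, so Opial's lemma \cite{Op} gives weak convergence. In the well posed case $x(s_n)\to p^*$ strongly, so $l=0$.
\end{proof}

In the situations of P$_2$ and P$_3$, the convergence $\Phi(x(t))\to0$ implies
\begin{equation}\label{liminf}
\liminf U(x(t))\ge0,
\end{equation}
by well posedness, or by coercivity and weak lower semicontinuity. So \eqref{basic} and \eqref{E} hold for large $t$, for each $\delta>0$. The quadratic case of \eqref{liminf} plays the same role in \cite{LHX,Sh}. Write $d=\|x-p^*\|$, $h=h_{p^*}$ and $\cE=\cE_{p^*,\delta}$. The factor $2/3$ in the next proof is the one behind the rate $t^{-2\alpha/3}$ of \cite{AAD,ACR2}.

\begin{lemma}\label{exc}
Assume C$_1$, C$_2$ and \eqref{liminf}. Let $\eta,\delta_0>0$ be such that, for large $t$, $d(t)\ge\eta$ implies $U(x(t))\ge\delta_0$. Then for each $\delta>0$ and all sufficiently large $t$,
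\[
d(t)\le C\eta,\qquad W_\delta(t)\le C\eta^2\gamma(t)^2+C\delta\omega(t),
\]
where $C$ depends only on $\gamma$ and $\eps$.
\end{lemma}

\begin{proof}
Choose $k$ with $\max(\kappa,2\beta)<k<2/3$ and let $V=W_\delta+\frac23\gamma h'$. Since $|h'|\le d\sqrt{2W_\delta}$, we have $|V-W_\delta|\le\frac12W_\delta+\gamma^2d^2$. By \eqref{basic} and H$_3$,
\[
V'+k\gamma V\le-(\tfrac23-k)\gamma W_\delta+2\gamma^2|h'|+\delta\gamma\eps\le C\gamma^3d^2+\delta\gamma\eps .
\]
Integrating, and using \eqref{gam} and C$_2$, we get for large $s\le t$
\begin{equation}\label{W}
W_\delta(t)\le3e^{-k\Gamma(t,s)}W_\delta(s)+C\gamma(t)^2\max_{[s,t]}d^2+C\delta\omega(t).
\end{equation}

First take $\delta\le\eta^2$ very small compared with $\delta_0$. Call a time \emph{good} if $c_0W_\delta\le2\delta\eps$. At large good times $U(x)\le2\delta/c_0<\delta_0$, so $d<\eta$. At other times $\cE'\le-\delta\tau\eps$. By C$_1$ there are therefore arbitrarily large good times.

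Let $t$ be large with $d(t)>\eta$. Let $s$ be the last good time before $t$, and $t'$ the first time after $s$ with $d(t')=\eta$. By \eqref{W} and C$_2$,
\[
\delta_0\eps(t')\le W_\delta(t')\le C\eta^2\gamma(t')^2+C\delta\eps(t').
\]
With $2C\delta\le\delta_0$ the last term is absorbed, so $\cE(t')\le C\eta^2$. As $\cE$ decreases on $[t',t]$, we obtain $d(t)\le C\eta$.

The second estimate now follows for every $\delta>0$ from \eqref{W}, because $e^{-k\Gamma(t,s)}=o(\omega(t))$ for fixed $s$.
\end{proof}

\begin{proof}[Proof of P$_2$]
By well posedness, every $\eta>0$ admits a $\delta_0$ as in Lemma \ref{exc}. Let $\eta$ and $\delta$ tend to $0$.
\end{proof}

\begin{proof}[Proof of P$_3$]
By coercivity, Lemma \ref{exc} applies with $\delta_0=1$ and some large $\eta$. So $x$ is bounded and, for $0<\delta\le1$ and large $t$,
\[
W_\delta\le C\gamma^2+C\delta\eps,\qquad\cE\le C+C\delta\eps\gamma^{-2}.
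\]
Fix $M>0$ and let $t$ be large. If $\eps(t)\ge M\gamma(t)^2$, then $W_\delta(t)\le C(M^{-1}+\delta)\eps(t)$. Otherwise choose $s<t$ with $\eps(t)\int_s^t1/\gamma=M$. By C$_3$ such an $s$ exists and $\eps(s)\le C_M\eps(t)$; in particular $s$ is large too. Integrating \eqref{E} and using the monotonicity of $W_\delta$, we find
\[
c_0M\,\frac{W_\delta(t)}{\eps(t)}\le\cE(s)+\delta\int_s^t\tau\eps\le C+C\delta MC_M .
\]
Therefore $\limsup W_\delta/\eps\le C/M+C\delta C_M$. Let $\delta\to0$ and then $M\to+\infty$. Together with \eqref{liminf}, this proves the two limits. Weak lower semicontinuity gives the rest.
\end{proof}

\section{Failure of weak convergence for \GA}

\begin{proof}[Proof of Q$_1$]
If $\int\tau\eps<+\infty$, then $\tau^2\eps\to0$ by monotonicity and \eqref{tau}. For the solution with $x(T)=1$ and $x'(T)=0$, \eqref{E} gives $2\cE_{1,0}(t)\le\tau(T)^2\eps(T)+\int_T^{+\infty}\tau\eps$ for $t\ge T$. If $T$ is large, $|x(t)-1|\le1/2$ for all $t\ge T$.
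\end{proof}

The other two examples use the following result \cite[Theorem 2.4]{ALM}.

\begin{lemma}[Azagra, Le Gruyer and Mudarra]\label{ext}
Let $(x_i,G_i,f_i)$ be any family in $\cH\times\cH\times\R$ such that
\[
f_i-f_j-\langle G_j,x_i-x_j\rangle\ge\tfrac1{2L}\|G_i-G_j\|^2\quad\text{for all }i,j.
\]
Then there is a convex $F:\cH\to\R$ with $L$-Lipschitz gradient such that $F(x_i)=f_i$ and $\nabla F(x_i)=G_i$ for all $i$.
\end{lemma}

In the next proof, $U$ slowly pulls one new coordinate after another out to the value $1$. When $\eps$ falls, that coordinate pushes a fixed coordinate $x_0$ away from $0$. The push comes from a widening valley, a shape used by Morteza \cite{Mo} for the unregularized equation with $\alpha<3$.

\begin{proof}[Proof of Q$_3$]
\textbf{Step 1: the time intervals.} There are $M>0$ and $s_j<t_j$ with
\[
\eps(s_j)/\eps(t_j)\to+\infty,\qquad\eps(t_j)\int_{s_j}^{t_j}1/\gamma\le M.
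\]
Replacing $s_j$ by a time where $\eps=\sqrt{\eps(s_j)\eps(t_j)}$, we may assume $s_j\to+\infty$. For large $j$ we have $\eps(t_j)\le M\gamma(s_j)^2$. Indeed, if $\Gamma(t_j,s_j)\ge1$, then $\int_{s_j}^{t_j}1/\gamma\ge\gamma(s_j)^{-2}$. If not, C$_2$ gives $\eps(s_j)\le C(\eps(t_j)+\gamma(s_j)^2)$, so $\eps(t_j)=o(\gamma(s_j)^2)$.

Define $t_j<t_j^1<t_j^2<t_j^3$ by
\[
\int_{t_j}^{t_j^1}\frac1\tau=1,\qquad\eps(t_j)\int_{t_j^1}^{t_j^2}\tau=1,\qquad\int_{t_j^2}^{t_j^3}\frac1\tau=1 .
\]
On the first and third of these intervals, $\tau$ grows by a factor at most $\sqrt e$. By \eqref{tau}, there is thus an $M'$ independent of $j$ with
\begin{equation}\label{Mprime}
\eps(t_j)\Big(\gamma(s_j)^{-2}+\int_{s_j}^{t_j^3}\tau\Big)\le M'.
\end{equation}

\textbf{Step 2: the functions.} By \eqref{E}, there is $C_0$ such that $\cE_{v,0}\le1$ implies $\|x-v\|\le C_0$ for any problem with a common minimizer. Put $R=C_0+5$.

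On the rectangle $|a|\le R$, $|y|\le1$, let $\phi(a,y)=a^2/(2+y)$. With $r=a/(2+y)$, its gradient is $(2r,-r^2)$, and its excess over the tangent plane at $(\bar a,\bar y)$ is $(2+y)(r-\bar r)^2$. By Lemma \ref{ext} it extends to a convex function on $\R^2$ with Lipschitz gradient. The extension is nonnegative and, by convexity, vanishes only where $a=0$. For $x=(x_0,x_1,\dots)\in\ell^2$ put
\[
\Phi(x)=\sum_{i\ge1}\lambda_i\phi(x_i,x_0),\qquad
U(x)=\frac{x_0^2}2+\sum_{i\ge1}\frac{\delta_i}2(x_i-1)^2+\big((\|x\|-R)^+\big)^2,
\]
where $0<\lambda_i,\delta_i\le2^{-i}$. Both gradients are Lipschitz, $U$ is strictly convex and coercive, and $Z=\{0\}$.

Let $\Phi_n,U_n$ be obtained by keeping only the terms $i\le n$. Let $x^n$ be their trajectory starting at rest from $0$. It stays in $\R^{n+1}$, where $U_n$ is strongly convex. By P$_2$, it tends to $0$, and so does its nonincreasing energy $\frac12\|(x^n)'\|^2+\Phi_n(x^n)+\eps U_n(x^n)$.

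\textbf{Step 3: adding a coordinate.} Suppose the parameters with $i<n$ are fixed. Take any $T$ so large that $\|x^{n-1}(T)\|<1$ and the energy of $x^{n-1}$ at $T$ is less than $\lambda_i/3$ for all $1\le i<n$. If $\delta_n,\lambda_n$ are small enough, $x^n$ is as close as we like to $x^{n-1}$ in $C^1([t_0,T])$, and has the same two properties. Fix such a $\delta_n$ and let $\lambda_n=\eta\eps(t_j)$, where $j$ is large and $\eta\in(0,1)$ will be chosen independently of $n$. Writing $x=x^n$, we claim that
\begin{equation}\label{kick}
|x_0(t)|>c_*:=\eta/400\quad\text{for some }t\ge T.
\end{equation}

Suppose not. As long as $\|x\|\le R$, the energy bound gives $\sum_{1\le i<n}x_i^2\le1$, and $e=x_n-1$ satisfies
\[
e''+\gamma e'+\delta_n\eps e=F,\qquad|F|\le2R\lambda_n .
\]
Write $e=e_1+e_2$, where $e_1$ solves the homogeneous equation with the data of $e$ at $T$. Let $\cE[\cdot]$ be the function $\cE_{0,0}$ of the scalar problem $\Phi=0$, $U(e)=\delta_ne^2/2$. For small $\delta_n,\lambda_n$ we have $\cE[e_1](T)\le1$, so $|e_1|\le C_0$. By P$_1$ and linearity, $e_1(t)\to0$ uniformly in $j$. For $e_2$, the computation leading to \eqref{E} gives
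\[
\cE[e_2]'\le\tau\Big(C|F|\,\cE[e_2]^{1/2}-c\min(\delta_n\eps,\gamma^2)\,\cE[e_2]\Big).
\]
We use the negative term up to $s_j$ and discard it afterwards. By \eqref{Mprime}, up to time $t_j^3$,
\[
|e_2|\le CR\lambda_n\Big(\frac1{\delta_n\eps(s_j)}+\frac1{\gamma(s_j)^2}+\int_{s_j}^{t_j^3}\tau\Big)\le CRM'\eta+o(1).
\]
Choose $\eta$ so that this is at most $1/4$ for large $j$. Then $\|x\|\le C_0+4<R$, so these estimates hold on all of $[T,t_j^3]$. Moreover $x_n\ge1/2$ on $[t_j,t_j^3]$. On that interval
\[
(x_0+\tau x_0')'=\tau\Big(-\eps x_0+\sum_{i=1}^n\frac{\lambda_ix_i^2}{(2+x_0)^2}\Big)\ge\frac{\tau\lambda_n}{40}.
\]
By the mean value theorem in the variable $\int dt/\tau$, each of $[t_j,t_j^1]$ and $[t_j^2,t_j^3]$ contains a point where $|x_0+\tau x_0'|\le3c_*$. Integrating between these points gives $\eta/40\le6c_*$, which is false. This proves \eqref{kick}.

\textbf{Step 4: conclusion.} At stage $n$, take $T\ge n$ beyond all the times found earlier in \eqref{kick}, and require $\|x^n-x^{n-1}\|\le2^{-n-1}c_*$ on $[t_0,T]$. By Gronwall's lemma, $x^n$ converges locally uniformly to the trajectory $x$ of $(\Phi,U)$ starting at rest from $0$. Thus $\limsup|x_0(t)|\ge c_*/2$. On the other hand, the good times in the proof of Lemma \ref{exc} give $\liminf U(x(t))=U_Z$, so $0$ is a weak cluster point. Hence $x(t)$ has no weak limit.
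\end{proof}

\section{Unbounded trajectories of \GA}

We now prove Q$_2$. We prescribe a curve and recover $\Phi$ from Lemma \ref{ext}, in the spirit of the interpolation method of Taylor, Hendrickx and Glineur \cite{THG}. The curve stores energy in a fast motion of small amplitude that keeps entering new orthogonal directions. This energy is lost only at the rate $\frac23\gamma$, and it is eventually converted into a large displacement. Letters other than $\gamma,\eps,\Gamma,\omega,\beta$ are reused freely.

Assume that C$_2$ fails, and let $\kappa_j\uparrow2/3$. Put $\Omega_j=\omega e^{\kappa_j\Gamma(\cdot,t_0)}$. There is $r_j$ with $\max_{[t_0,r_j]}\Omega_j\ge e^j\Omega_j(r_j)$. Let $s_j$ be a point where this maximum is attained. As $\omega$ is nonincreasing,
\begin{equation}\label{win}
\omega(t)\le\omega(s_j)e^{-\kappa_j\Gamma(t,s_j)}\qquad\text{whenever }0\le\Gamma(t,s_j)\le j .
\end{equation}
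Taking $\Gamma(t,s_j)=j$ and using \eqref{gam}, we get $\gamma(s_j)^2/\omega(s_j)\to0$. In particular $s_j\to+\infty$ and $\gamma\to0$.

Put $\cL x=x''+\gamma x'+\eps x$. For a $C^2$ curve $x$, let $G_x=-\cL x$, let $f_x$ be a primitive of $\langle G_x,x'\rangle$, and set
\[
D_x(t,s)=f_x(t)-f_x(s)-\langle G_x(s),x(t)-x(s)\rangle=\int_s^t\langle G_x(\xi)-G_x(s),x'(\xi)\rangle\,d\xi .
\]
This quantity is additive over orthogonal components. To produce a minimizer, we adjoin an index $*$ with $G_x(*)=0$ and chosen values $x(*)$, $f_x(*)$; the first formula then still defines $D_x$. For a pair $(t,s)$, in either order, we write
\[
\Delta F=F(t)-F(s),\qquad\Sigma F=F(t)+F(s),\qquad m_\ell=\min(1,|t-s|/\ell),
\]
with $m_\ell=1$ if an index is $*$.

\begin{lemma}[Storing energy]\label{clock}
There are absolute constants $\zeta_0,c,C>0$ with the following property. Let $\ell>0$, and let $K\ge0$ be continuous and vanish for $t\le t_*$. Assume that $\zeta=\ell\gamma(t_*)+\ell^2\eps(t_*)\le\zeta_0$, and put $e(t)=\operatorname{osc}_{[t-\ell,t]}K+\zeta K(t)$. Then there is a $C^2$ curve $y$ in $L^2(\R)$, zero for $t\le t_*$, such that:
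\begin{enumerate}
\item[(a)] $\ell^{-2}\|y\|^2+\ell^2\|G_y\|^2\le C(K+e)$ and $\|\Delta G_y\|^2\le C\ell^{-2}m_\ell^2\,\Sigma(K+e)$;
\item[(b)] if $|t-s|\ge\ell$, then up to an error at most $C\Sigma e$,
\[
D_y(t,s)=3K(s)-K(t)-2\int_s^t\gamma K+\frac12\int_s^t\eps'\|y\|^2;
\]
\item[(c)] if $|t-s|\le\ell$, then $D_y(t,s)\ge m_\ell^2(c\Sigma K-C\Sigma e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling time, we may take $\ell=1$. Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi'^2=2$. For $\xi\ge t_*$ let $\cL h_\xi=0$, $h_\xi(\xi)=1$, $h_\xi'(\xi)=0$. On $[\xi,\xi+1]$ the functions $h_\xi-1$, $h_\xi'$, $h_\xi''$ and $\gamma/\gamma(\xi)-1$ are $O(\zeta)$. Put $\phi_\xi(t)=n_\xi\phi(t-\xi)h_\xi(t)$, where $n_\xi=1+O(\zeta)$ is chosen so that $\int\gamma\phi_\xi'^2\,dt=2\gamma(\xi)$. Then
\[
\cL\phi_\xi=n_\xi\big[\phi''(\cdot-\xi)h_\xi+\phi'(\cdot-\xi)(2h_\xi'+\gamma h_\xi)\big].
\]
So $\phi_\xi-\phi(\cdot-\xi)$ and $\cL\phi_\xi-\phi''(\cdot-\xi)$ are $O(\zeta)$ in Lipschitz norm.

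Let $y(t)$ be the function $\xi\mapsto\sqrt{K(\xi)}\,\phi_\xi(t)$, which is supported in $[t-1,t]$. Then (a) is immediate. Up to errors $O(e(t))$ we also have
\[
\|y'\|^2=2K,\qquad\langle G_y,y\rangle=2K,\qquad\eps\|y\|^2=0,\qquad\int_{t_*}^t\gamma\|y'\|^2=2\int_{t_*}^t\gamma K,
\]
the last by Fubini's theorem and the choice of $n_\xi$. If $|t-s|\ge1$, then $\langle G_y(s),y(t)\rangle=0$, so (b) follows from
\[
f_y'=-\big(\tfrac12\|y'\|^2+\tfrac\eps2\|y\|^2\big)'-\gamma\|y'\|^2+\tfrac12\eps'\|y\|^2 .
\]
If $|t-s|\le1$, replace $K(\xi)$, $\phi_\xi$ and $\cL\phi_\xi$ in the integral formula for $D_y$ by $\frac12\Sigma K$, $\phi(\cdot-\xi)$ and $\phi''(\cdot-\xi)$. The error is $O(|t-s|^2\Sigma e)$. After integration by parts, the main term is $\frac14\Sigma K\,\|\phi'(t-\cdot)-\phi'(s-\cdot)\|_{L^2}^2\ge c|t-s|^2\Sigma K$.
\end{proof}

Stored energy has to start from zero, and $\eps$ may fall abruptly. The next curve provides a surplus in the interpolation inequality that will absorb the resulting errors.

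\begin{lemma}[A curve with a surplus]\label{dev}
There are $t_1$, $c>0$, a $C^2$ curve $X:[t_1,+\infty)\to\R\times L^2(\R)$ with values at $*$, and a function $\rho\ge0$ with $\rho(*)=0$, such that
\[
D_X\ge c\|\Delta G_X\|^2+c\,m_1^2\,\Sigma\rho^2\quad\text{for all pairs},
\]
and $\rho(t)\ge c\,e^{-\Gamma(t,s)/2}(\eps(s)-\eps(t-1))$ for $t_1\le s\le t-1$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a monotone scalar curve.} Let $\Pi(v)=\min\{6v,\frac32(\sqrt{5/6}-v)^+\}$, so that $\int_0^1\Pi=\frac12$. Solve $V''=\Pi(V)-V$ with $V(0)=1$, $V'(0)=0$. Then $\frac12V'^2=\int_0^V(\Pi(v)-v)\,dv$, and this integral is positive for $0<V<1$. So $V$ decreases to $0$. It equals $\cos t$ on $[0,\frac25]$ and a multiple of $e^{-\sqrt5t}$ for large $t$. The nonnegative functions $k=-V'$ and $\pi=\Pi(V)$ satisfy $\int k=1$, $\pi=0$ on $[0,\frac25]$, and
\[
k''+k=-\pi',\quad-6k\le\pi'\le\tfrac32k,\quad\pi\le Ck,\quad k'\ge-Ck,\quad\pi'\ge-C\pi .
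\]
Take $t_1$ large, and write
\[
[F](t)=\int_{t_1}^tF(t-\xi)e^{-\Gamma(t,\xi)/2}u(\xi)|\eps'(\xi)|\,d\xi,
\]
where $u$ is defined by $u'=[k]$, and $u=1$ up to $t_1$. When $\eps(t_1)\le\frac12$, Picard iteration gives a nondecreasing solution with $1\le u\le2$. Put $p=[\pi]$ and $\rho=[1-V]$. The lower bound for $\rho$ is clear.

For Lipschitz $F$ we have $[F]'+\frac\gamma2[F]=F(0)u|\eps'|+[F']$. Hence $u\in C^2$, and
\begin{gather*}
\rho'+\tfrac\gamma2\rho=u',\qquad u''\ge-Cu',\qquad p'\ge-Cp,\qquad p+|p'|\le Cu',\\
G_u'=p'+\big(1+\tfrac14\gamma^2-\tfrac12\gamma'-\eps\big)u'+\tfrac\gamma2p .
\end{gather*}
Consequently $|\Delta G_u|\le C|\Delta u|$ and
\begin{equation}\label{Du}
D_u(t,s)\ge0.49(\Delta u)^2+\int_s^t(p(\xi)-p(s))u'(\xi)\,d\xi .
\end{equation}

\textbf{Step 2: the energy to be stored.} We choose small constants $\delta$, $\eta$, $\ell$ in this order; $C$ does not depend on them. Split $k=k_1+k_2$ with $k_1=k\mathbf1_{[0,\delta]}$, and define
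\[
E'+1.9\gamma E=p\,[k_2],\quad E(t_1)=0,\qquad K=0.95E+\eta\rho^2 .
\]
Since $\pi'\le\frac32k_2$, $\pi\le Ck_2$ and $\gamma$ is small, $(p^2)'+1.9\gamma p^2\le3.1\,p\,[k_2]$. Thus $p^2\le3.1E$.

For $0\le a\le b$ we have $\int_a^b\min(1,b-\xi)k_1(\xi)\,d\xi\le C\delta\int_a^bk$. This is obvious if $b\le2\delta$ or $a\ge\delta$. Otherwise the left side is at most $\delta^2\min(1,b)$, while $\int_a^bk\ge c\min(1,b)^2$. For $t<s$, this inequality and $p'\ge-Cp$ give
\[
\int_t^s(p(\xi)-p(s))[k_1](\xi)\,d\xi\le C\delta|\Delta u|\max_{[t,s]}p\le C\delta\big((\Delta u)^2+E(t)\big).
\]
For $t>s$ we simply use $p\,[k_1]\ge0$. In both cases the integral in \eqref{Du} is at least
\[
\Delta E+1.9\int_s^t\gamma E-p(s)|\Delta u|-C\delta\big((\Delta u)^2+\Sigma E\big).
\]
Now $p(s)|\Delta u|\le0.45(\Delta u)^2+1.73E(s)$. Moreover, as $\rho'\le u'$,
\[
3\rho(s)^2-\rho(t)^2-2\int_s^t\gamma\rho^2=\Sigma\rho^2-4\int_s^t\rho u'\ge\tfrac12\Sigma\rho^2-10(\Delta u)^2 .
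\]
Adding these estimates, we obtain for small $\delta$ and $\eta$
\begin{equation}\label{relax}
D_u(t,s)+3K(s)-K(t)-2\int_s^t\gamma K\ge\tfrac1{40}\big((\Delta u)^2+\Sigma K\big).
\end{equation}

\textbf{Step 3: the errors.} Let $y$ be given by Lemma \ref{clock} for $K$ and $\ell$, and put $X=(u,y)$. As $[k_2]\le C_\delta\rho$, we have $|K'|\le C_{\delta,\eta}K+2\sqrt{\eta K}\,u'$. For small $\ell$ this gives
\[
e(t)\le C\sqrt\eta\,\big(K(t)+(u(t)-u(t-\ell))^2\big).
\]
Let $s<t$. From $u''\ge-Cu'$ we get $u(s)-u(s-\ell)\le C\ell u'(s)$ and $\Delta u\ge c\,\ell m_\ell u'(s)$. Also $u(t)-u(t-\ell)\le\Delta u+u(s)-u(s-\ell)$. Therefore, for all pairs,
\[
m_\ell^2\Sigma e\le C\sqrt\eta\,Q,\qquad\text{where }Q=(\Delta u)^2+m_\ell^2\Sigma K .
\]
Since $E'\le2\sqrt E\,u'$ and $\rho'\le u'$, we have $p^2+K\le C((\Delta u)^2+\Sigma K)$ between $s$ and $t$.

If $|t-s|\ge\ell$, the last integral in (b) is thus at most $C\ell^2Q$ in absolute value, and \eqref{relax} gives $D_X\ge cQ$. If $|t-s|\le\ell$, then \eqref{Du} and $p'\ge-Cp$ give $D_u\ge0.4(\Delta u)^2-C\ell^2Q$, and (c) gives $D_X\ge cQ$ again. By (a), $\|\Delta G_X\|^2\le C\ell^{-2}Q$. This proves the inequality for finite times.

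Finally, $K$ and $G_X$ tend to $0$ by dominated convergence, $X$ converges, and $\int\gamma K<+\infty$. By (b), $f_X$ converges as well. We take these limits as the values at $*$.
\end{proof}

\begin{proof}[Proof of Q$_2$]
Fix $R\ge1$. We shall build a curve that reaches norm $R/10$ and satisfies the hypothesis of Lemma \ref{ext}, with $L$, the initial data and the point at $*$ bounded independently of $R$. We use a small absolute constant $g$, and large constants $A,N$ depending on $R$. The index $j$ is chosen last. The symbols $o$ and $O$ refer to $j\to+\infty$ with $R$ fixed, while $c$ and $C$ depend on neither $R$ nor $j$.

\textbf{Step 1: the setting.} Put $\lambda=\omega(s_j)/4$ and $\sigma(t)=\frac23\Gamma(t,s_j)$. Let $T_a$ be the time at which $\sigma=a$. By \eqref{win},
\[
\lambda\to0,\quad\gamma(T_0)=o(\sqrt\lambda),\quad\eps(T_0)=(4+o(1))\lambda,\quad\eps\le5\lambda e^{-\sigma}\text{ on }[T_0,T_N].
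\]
Let $S-1$ be the first time at which $\eps=3\lambda$. Then $T_0<S<T_1$, and $\rho\ge c\lambda$ on $[S,T_5]$.

Let $\psi'(w)=-\min(1,e^{-N(w-1)})$ for $w\le2$, and $\psi'(w)=4(w-2)-e^{-N}$ for $w\ge2$. The convex function
\[
\Psi(u,gw,v)=\tfrac\lambda2(u-1)^2+g^2\lambda\psi(w)
\]
on $\R^3$ has a $1$-Lipschitz gradient. We construct a curve $z=(u,gw,v)$ starting at rest from $0$ at time $t_1$. Put $p=G_z-\nabla\Psi(z)$. We also construct functions $E$ and $K$ with
\begin{equation}\label{EK}
E'=\langle p,z'\rangle-2\gamma K,\qquad p=0\text{ and }E=K=0\text{ up to time }S.
\end{equation}
Take $f_z=\Psi(z)+\int_{t_1}^t\langle p,z'\rangle$. Let $z(*)$ be the minimizer of $\Psi$ with $v=0$, and $f_z(*)=\min\Psi$. In $E$, $K$ and limits of integration, $*$ is read as $t_1$. With
\[
J(s)=\sup_t\big\{\Psi(z(s))-\Psi(z(t))+\langle G_z(s),z(t)-z(s)\rangle\big\},
\]
where $t=*$ is allowed, we have
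\begin{equation}\label{margin}
D_z(t,s)+3K(s)-K(t)-2\int_s^t\gamma K\ge(E-K)(t)+(3K-E-J)(s).
\end{equation}
We bound $J$ coordinate by coordinate. A coordinate in which $p(s)=0$ contributes nothing.

\textbf{Step 2: storing an energy of order $\lambda$.} Define $u$ and an auxiliary function $q$ by
\[
\cL u+\lambda(u-1)+\lambda\chi q=0,\qquad q'+\tfrac\gamma2q=\chi u',\qquad q(t_1)=0 .
\]
Here $\chi=0$ before $S$, and $\chi=\frac12$ from $S$ until $|q|$ first equals $\frac1{100}$. Then $\chi$ decreases linearly to $0$ in time $\lambda^{-1/2}/100$, and stays $0$. The quantity $u'^2+\eps u^2+\lambda(u-1)^2+\lambda q^2$ is nonincreasing, hence at most $\lambda$. In particular $|u'|\le\sqrt\lambda$, $|q|\le1$ and $u(S-1)\le\frac12$.

The value $\frac1{100}$ is reached by time $T_4$. Otherwise $u=u(S)+2q+\int_S^t\gamma q\le0.6$ on $[S,T_4]$. On $[T_3,T_4]$ we have $\eps\le\lambda/4$, so $u''+\gamma u'\ge\lambda/5$ there. The integral of the left side over $[T_3,T_4]$ is at most $4\sqrt\lambda$, whereas $T_4-T_3\ge1/\gamma(T_0)$. This contradicts $\gamma(T_0)=o(\sqrt\lambda)$.

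While $\chi$ decreases, $q$ changes by at most $\frac1{400}+o(1)$. Up to $T_7$ we take $p=0$ in the other two coordinates, $E=\lambda q^2/2$ and $K=E/2$. Then \eqref{EK} holds and $J\le\chi^2E\le E/4$. So, for an absolute $c_1>0$,
\begin{equation}\label{early}
E-K=K,\quad3K-E-J\ge K/2\quad\text{up to }T_7,\qquad E\ge c_1\lambda\text{ on }[T_5,T_7].
\end{equation}

\textbf{Step 3: making $E/\eps$ large.} Up to $T_7$, $w$ is the solution $w_0$ of $\cL w_0+\lambda\psi'(w_0)=0$ starting at rest from $0$. Its energy decreases, so $\psi(w_0)\le\psi(0)$, $0\le w_0\le3$ and $|w_0'|\le2\sqrt\lambda$. Afterwards $w$ will follow approximately
\[
\hat w=1-\frac{\log a}N,\qquad\text{where }a=\frac1{1+e^\sigma/\sqrt N}.
\]
For $7\le\sigma\le N/2+1$ we have
\[
1\le\hat w\le\tfrac32,\qquad\psi'(\hat w)=-a,\qquad\frac{d\hat w}{d\sigma}=\frac{1-a}N,\qquad8\le ae^\sigma\le\sqrt N .
\]

We correct $\hat w$ to make its force Lipschitz. Let $\tilde w$ be its convolution in $t$ with a fixed smooth mollifier. Then $\tilde w-\hat w=o(1)$, and $\tilde w'-\hat w'$, $\tilde w''$, $\tilde w'''$ are $O(\gamma^2)$. Let $r$ be the convolution of $\eps$ with $\frac14((1-|t|)^+)^2$, and let $\bar\eps(t)=\frac12\int_{t-1}^{t+1}\eps$. Then $r$ is nonincreasing, $r''=\bar\eps-\eps$, and $r,r'=O(\lambda)$. For $w_1=e^r\tilde w$,
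\[
\cL w_1=e^r\big[\tilde w''+(2r'+\gamma)\tilde w'+(\bar\eps+r'^2+\gamma r')\tilde w\big]=\lambda b+o(\lambda),
\]
where $b=\bar\eps\hat w/\lambda$ satisfies $0\le b\le8e^{-\sigma}\le a$. Moreover $(\cL w_1)'=O(\lambda)$, $w_1'=o(\sqrt\lambda)$ and $\int|w_1'-\hat w'|\,dt=o(1)$.

On $[T_7,T^+]$, where $T^+=T_7+\lambda^{-1/2}$, let $w$ pass from $w_0$ to $w_1$ by a convex combination whose weight is a fixed smooth cutoff of $\sqrt\lambda(t-T_7)$. Keep $K=E/2$. On this interval $|\cL w|\le C\lambda$, $|w'|\le C\sqrt\lambda$ and $(\cL w)'=O(\lambda)$. So $J$ and $\int|\langle p,z'\rangle|$ are at most $Cg^2\lambda$. We fix $g\le1$ so small that $8g^2\le c_1$, and that $E\ge c_1\lambda/2$ and $J\le E/4$ on $[T_7,T^+]$.

After $T^+$ put $w=w_1$. Let $T$ be the first time $t\ge T^+$ at which
\begin{equation}\label{stop}
\eps(t+1)\le\lambda e^{-\sigma(t)}/A\qquad\text{or}\qquad\sigma(t)=N/2 .
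\end{equation}
The contribution of $w$ to $J$ is at most $g^2\lambda I+o(\lambda)$, where
\[
I=\max_\xi\{\psi(\hat w)-\psi(\xi)+b(\hat w-\xi)\}\le\psi(\hat w)-\min\psi\le a/N,
\]
because $0\le b\le a$. On $[T^+,T)$ we have $b\ge e^{-\sigma}/A\ge e^{-N}$, and then
\[
I=\frac{a-b-b\log(a/b)}N\le\frac{a-B}N,\qquad B:=\frac{e^{-\sigma}}A\log\frac{ae^\sigma}8\ge0 .
\]
Put $M=g^2\lambda(a-B+e^{-\sigma})/N$, so that $0<M\le g^2\lambda e^{-\sigma}$. For $t\ge T^+$, define $E$ and $K$ by \eqref{EK} and
\[
3K-E=(1-\varphi)\frac E2+\varphi M,\qquad\varphi(t)=\min\big\{1,\sqrt\lambda\operatorname{dist}(t,\R\setminus(T^+,T))\big\}.
\]
On $[T^+,T]$, Gronwall's lemma gives $E=O(\lambda)$, and $\varphi=1$ outside a set of $\sigma$-length $o(1)$. The $w$-component of $p$ is $g\lambda(a-b)+o(\lambda)$, and $(e^\sigma E)'=e^\sigma(\langle p,z'\rangle-\sigma'(3K-E))$. Hence, on $[T^+,T]$,
\begin{align}
e^\sigma E&\ge\frac{e^7c_1\lambda}2+\frac{g^2\lambda}N\int_7^{\sigma(t)}e^\sigma\big[(a-b)(1-a)-a+B-e^{-\sigma}\big]d\sigma+o(\lambda)\nonumber\\
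&\ge c_1\lambda+\frac{g^2\lambda}{AN}\int_7^{\sigma(t)}\log\frac{ae^\sigma}8\,d\sigma .\label{gain}
\end{align}
Here we used that the bracket is at least $B-a^2-9e^{-\sigma}$, that $\int e^\sigma a^2d\sigma\le\sqrt N$, and that $\sigma\le N/2$. In particular $M\le E/8$. So on $[T^+,T)$ we have $E-K\ge E/2$ and $3K-E-J\ge g^2\lambda e^{-\sigma}/N+o(\lambda)$.

Let $\mu=\lambda e^{-\sigma(T)}/A$ if the first alternative in \eqref{stop} holds at $T$, and $\mu=5\lambda e^{-N/2}$ otherwise. Then $\eps\le\mu$ after $T+1$. By \eqref{gain}, $E(T)/\mu$ is at least $c_1A$ in the first case, and at least $\frac{g^2}{20A}\log\frac{\sqrt N}{16}$ in the second. We choose $A$, and then $N$, so that in both cases
\[
E(T)\ge20R^2\mu .
\]

\textbf{Step 4: the large displacement.} Let $v=0$ up to $T+1$, and then solve $\cL v=R\mu^{3/2}(t-T-1)$ up to the final time $T'=T+1+\mu^{-1/2}$. Note that $\Gamma(T',T)=o(1)$. In the variable $\xi=\sqrt\mu(t-T-1)\in[0,1]$,
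\[
v(\xi)=\int_0^\xi k(\xi,\xi')\big(R\xi'-\eps v/\mu\big)d\xi',\qquad(1-o(1))(\xi-\xi')\le k\le\xi-\xi' .
\]
Since $0\le\eps/\mu\le1$, this gives $R/10\le\max|v|\le R/3$, and the equation gives $|v'|\le R\sqrt\mu$. So $v$ contributes at most $R^2\mu$ both to $J$ and to $\int|\langle p,z'\rangle|$. On $[T,T']$, $w$ contributes at most $E(T)/8+o(\lambda)$ to the former and $o(\lambda)$ to the latter. There $K=E/2$, and hence $E\ge0.9E(T)$ and $J\le E/4$.

Collecting the estimates, we find $\nu>0$, depending only on $R$, such that
\begin{equation}\label{late}
\min\{K,\ E-K,\ 3K-E-J\}\ge\nu\lambda\qquad\text{on }[T_5,T'].
\end{equation}
On all of $[t_1,T']$ we have $K,G_z,G_z'=O(\lambda)$, $K'=o(\lambda)$ and $z'=O(\sqrt\lambda)$.

\textbf{Step 5: the interpolation inequality.} Split $K=K_1+K_2$ with $K_1=K\min(1,(6-\sigma)^+)$. Fix $\ell\ge1$, independent of $j$, with $\ell^{-2}\max K\le\nu\lambda$. Apply Lemma \ref{clock} with $t_*=S$ to $(K_1,1)$ and to $(K_2,\ell)$. This gives curves $y_1,y_2$, with error functions $e_1,e_2$. At $*$ we give them their values at $t_1$. We claim that $Y=(z,y_1,y_2)$ satisfies
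\begin{equation}\label{claim}
D_Y\ge c\|\Delta G_Y\|^2-Cm_1^2\,\Sigma\rho^2 .
\end{equation}

\emph{Both indices lie in $[t_1,S]\cup\{*\}$.} Then $y_1=y_2=0$, and the data are values and gradients of $\Psi$. So $D_Y\ge\frac12\|\Delta G_Y\|^2$.

\emph{One index lies in $(S,T_5]$ and neither lies in $(T_5,T']$.} Then $y_2$ plays no role, and $\Sigma\rho^2\ge c\lambda^2$. Up to $T_5$, Step 2 gives
\[
|(\sqrt K)'|\le\lambda,\qquad\|G_z\|+\|G_z'\|\le C\lambda,\qquad\|p'\|\le C\lambda^{3/2},\qquad\|z'\|\le C\sqrt\lambda .
\]
Hence $e_1\le\eta K+C_\eta\lambda^2$ for any fixed $\eta>0$, the last integral in (b) is at most $C\lambda^2$ in absolute value, and $D_z\ge-C\lambda^2|t-s|^2$ for finite times. Use (b), \eqref{margin} and \eqref{early} if $m_1=1$, and (c) otherwise. Together with (a), this gives
\[
D_Y\ge m_1^2(c\Sigma K-C\lambda^2),\qquad\|\Delta G_Y\|^2\le Cm_1^2(\Sigma K+\lambda^2),
\]
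and \eqref{claim} follows.

\emph{One index lies in $(T_5,T']$.} The functions $e_i$ and the integrals $\int|\eps'|\|y_i\|^2$ are uniformly $o(\lambda)$. If $m_\ell=1$, then (a), (b), \eqref{margin}, \eqref{early} and \eqref{late} give
\[
D_Y\ge\tfrac14\Sigma K_1+\tfrac13\nu\lambda,\qquad\|\Delta G_Y\|^2\le C(\Sigma K_1+\nu\lambda).
\]
If $|t-s|<\ell$, put $Q=m_1^2\Sigma K_1+m_\ell^2\Sigma K_2\ge\nu\lambda m_\ell^2$. Both $D_z$ and $\|\Delta G_z\|^2$ are $o(\lambda)|t-s|^2=o(Q)$. Apply (c) to $y_2$. Apply (c) to $y_1$ if $|t-s|\le1$; otherwise (b) gives $D_{y_1}=\Sigma K_1+o(\lambda)$. As $m_1\le\ell m_\ell$, all errors are $o(Q)$. Hence $D_Y\ge cQ$, and $\|\Delta G_Y\|^2\le CQ$ by (a). This proves \eqref{claim}.

\textbf{Step 6: conclusion.} By \eqref{claim} and Lemma \ref{dev}, there are $\Theta$ and $L$, independent of $R$, such that $x^R=(\Theta X,Y)$ satisfies the hypothesis of Lemma \ref{ext} on $[t_1,T']\cup\{*\}$. We obtain a convex function $\Phi_R$ with $L$-Lipschitz gradient on a separable Hilbert space, with $\cL x^R+\nabla\Phi_R(x^R)=0$. It is minimized at $x^R(*)$, and we normalize its minimum to $0$. The point $x^R(*)$ and the data of $x^R$ at $t_1$ are bounded independently of $R$, whereas $\max\|x^R\|\ge R/10$.

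On the Hilbert sum of these spaces for $R=4^n$, which is isometric to $\ell^2$, put
\[
\Phi(x)=\sum_{n\ge1}4^{-n}\Phi_{4^n}(2^nx_n).
\]
Its $n$-th term lies between $0$ and $\frac L2\|x_n-2^{-n}x^{4^n}(*)\|^2$. So $\Phi$ is finite and convex, has a minimizer, and has an $L$-Lipschitz gradient. The data of the curves $2^{-n}x^{4^n}$ at $t_1$ are square summable. They define a solution of \GA\ on $[t_0,+\infty)$, since the vector field is globally Lipschitz. By uniqueness, its $n$-th component extends $2^{-n}x^{4^n}$, and so reaches norm $2^n/10$. This solution is unbounded.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAD} V. Apidopoulos, J.-F. Aujol, C. Dossal, The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$, SIAM J. Optim. 28 (2018).
\bibitem{ABCR} H. Attouch, A. Balhag, Z. Chbani, H. Riahi, Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution, J. Differential Equations 311 (2022).
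\bibitem{ACa} H. Attouch, A. Cabot, Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity, J. Differential Equations 263 (2017).
\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018).
\bibitem{ACR2} H. Attouch, Z. Chbani, H. Riahi, Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$, ESAIM Control Optim. Calc. Var. 25 (2019).
\bibitem{AC} H. Attouch, M.-O. Czarnecki, Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria, J. Differential Equations 179 (2002).
\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018).
\bibitem{BCCH} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek, D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.
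\bibitem{Ca} A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005).
\bibitem{EMM} M. Elloumi, R. May, C. Mnasri, Asymptotic for a second order evolution equation with vanishing damping term and Tikhonov regularization, arXiv:1711.11241.
\bibitem{La} S. C. L\'aszl\'o, On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping, J. Differential Equations 362 (2023).
\bibitem{LHX} H. Li, X. He, Y. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930.
\bibitem{Mo} P. Morteza, Nonconvergent Nesterov trajectories for smooth convex objectives, arXiv:2612.36924.
\bibitem{Op} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967).
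\bibitem{Sh} Y. Shehu, Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent, arXiv:2611.40145.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).
\end{thebibliography}
\end{document}
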